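# Finite Convergence of Separable Piecewise Linear Learning for Network Recourse with Generic Costs and Full-Support Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate dynamic programming often replaces an expected recourse function by a separable piecewise linear function whose slopes are learned from samples. Such methods are known to converge when the true function is separable, yet they are mostly used when it is not. We prove convergence for nonseparable two-stage problems with a network in each stage. The algorithm is a standard one: it smooths exact left and right sample slopes, restores convexity by leveling or a CAVE-type rule, and uses deterministic stepsizes such as $a/(k+a)$.

Suppose that the recourse is complete, fixed and uncapacitated, that surplus plus shortage cost is positive at each location, and that demand has full support. Then, for almost every first-stage cost vector, the decisions are almost surely constant after finitely many iterations. For integer second-stage costs and bounded slopes, the same holds under every distribution if a rare zero-mean perturbation is added to the samples. Under nondegeneracy conditions and with small stepsizes, the algorithm follows a descent path of the true objective with high probability. The limit need not be optimal, and we bound its error when demand is dispersed. Converse results show that the network properties used in the proof cannot be dropped.

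**Keywords:** stochastic programming, network recourse, piecewise linear approximation, approximate dynamic programming, discrete convexity

## 1. Introduction

A shipping line must position empty containers before it knows where they will be needed. Once demand is known, it solves a network flow problem. The expected cost of this second step depends jointly on the stocks at all ports, because a container at one port can stand in for a container at another.

A common approach keeps one convex piecewise linear function per port. It chooses stocks as if the sum of these functions were the true cost, and then corrects the slopes at those stocks from one sampled scenario. We prove that, for a broad class of network problems, this procedure settles on a single decision even though the approximation has the wrong functional form.

### 1.1 Motivation

Zhou, Cai and Zhuo [1] draw attention to the long-standing question of why piecewise linear approximations converge and perform well under network recourse. The difficulty is that the slope observed at one port depends on the stocks at the others. Every change of decision therefore moves the targets of the learning process. In other settings, greedy learning with an inexact approximation can oscillate forever [3].

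Our answer starts from one inequality. When a unit moves from port $i$ to port $j$, a separable approximation adds the effect of removing it at $i$ to the effect of adding it at $j$. In a network the two units are substitutes, so this sum is an upper bound on the true change in cost. A move that looks profitable is profitable, and afterwards the reverse move does not look profitable.

The argument fails for simultaneous moves. Let $x\in\{0,1\}^2$, with first-stage cost $(x_1+x_2)/2$ and recourse cost $(1-x_1-x_2)^+$. At $(0,0)$ both units look worth buying, and at $(1,1)$ both look worth dropping. With equal initial slopes and symmetric tie-breaking, the algorithm switches between these points forever. Much of our proof is devoted to showing that sampling noise separates such moves.

### 1.2 Literature review

We consider the problem

$$\min_{x\in X}\ \Phi(x)=C(x)+\overline Q(x),\qquad \overline Q(x)=\mathbb E\,Q(x,\omega). \tag{1}$$

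Here $x$ lists the stocks at $n$ locations and $C(x)$ is the least first-stage cost of providing them. The set on which $C$ is finite is $X\subseteq B=\{0,\dots,N\}^n$, and we assume $|X|\ge2$. The recourse cost $Q(x,\omega)$ is finite and integrable for $x\in B$. The related work falls into four groups.

The first group solves the continuous relaxation by decomposition [4] or stochastic subgradients [5]. These methods converge, but they do not in general produce integer decisions.

The second group adds a learned linear term to a fixed approximation. SHAPE [6] converges when the fixed function is strongly convex. Zhou et al. [1, 2] use a piecewise linear function instead, and state a convergence theorem for network recourse with unit breakpoints. We do not use that theorem, and we note that integer decisions cannot in general approach the continuous optimum. For example, take $C(x)=(x_1+x_2+x_3)/4$ on $[0,1]^3$ and $Q=(1-x_i-x_j)^+$ for a uniformly random pair $\{i,j\}$. Then $\Phi(\frac12,\frac12,\frac12)=\frac38$, while $\Phi\ge\frac12$ at all integer points.

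The third group learns the slopes themselves. It includes CAVE [7, 8], the leveling algorithm [9] and SPAR [10]. The closest earlier work is that of Powell, Ruszczyński and Topaloglu [10], who prove convergence for separable objectives and report near-optimal results on nonseparable two-stage problems. Nascimento and Powell [11] prove convergence for a multistage problem with a scalar resource. We know of no earlier theorem showing that the decisions of these algorithms converge under nonseparable network recourse.

The fourth group supplies ideas for the proof. Substitutability in networks is classical [12–14]. The observation that a switch in a fictitious play process is an improving move is the improvement principle of Monderer and Sela [15]. Swenson, Murray and Kar [16] prove generic convergence to pure equilibria for continuous-time best responses in potential games. Marden, Arslan and Shamma [17] control simultaneous moves by adding inertia. Our setting has noisy observations, coupled constraints, outdated slopes and no inertia.

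### 1.3 Contributions

1. We prove a descent property. For M♮-convex $C$, supermodular $\overline Q$ and nondegenerate data, the algorithm with small stepsizes follows an improving path of $\Phi$ and then stops moving, with high probability (Theorem 1).
2. We prove almost sure finite convergence from arbitrary initial slopes, under one further condition on the distribution (Theorem 2). We verify the conditions for classes of network problems with generic costs (Theorem 3).
3. We bound the error of the limit in terms of the dispersion of demand (Theorem 4).
4. We show that supermodularity is necessary for a convergence guarantee covering all first-stage networks. For binary decisions, M♮-convexity is likewise necessary for a guarantee covering all recourse networks (Theorem 5).

Section 2 describes the algorithm and proves the general theorems. Section 3 treats networks, Section 4 analyzes performance, and Section 5 concludes.

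## 2. Description and convergence analysis of slope learning for two-stage stochastic programs

### 2.1 Description of the algorithm

Fix $L>0$. An array $v$ is *admissible* if $-L\le v_{i,1}\le\dots\le v_{i,N}\le L$ for every $i$. It defines the approximate objective

$$m_v(y)=C(y)+\sum_{i=1}^n\sum_{s=1}^{y_i}v_{i,s}.$$

Write $m_k$ for $m_{v^k}$. The left and right sample slopes are

$$g_i^-(x,\omega)=Q(x,\omega)-Q(x-e_i,\omega),\qquad g_i^+(x,\omega)=Q(x+e_i,\omega)-Q(x,\omega).$$

Terms and conditions that refer to points outside $B$ are omitted.

> **Slope learning**
>
> **Step 1.** Choose an admissible $v^0$ and set $k=0$.
>
> **Step 2.** Choose $x^k\in\arg\min_X m_k$. Ties may be broken by any rule that depends only on the past.
>
> **Step 3.** Draw an independent copy $\omega^{k+1}$ of $\omega$, and let $g_i^\pm=g_i^\pm(x^k,\omega^{k+1})$. For each $i$, with $s=x_i^k$, set
> $$v^{k+1}_{i,s}=(1-\alpha_k)v^k_{i,s}+\alpha_kg_i^-,\qquad v^{k+1}_{i,s+1}=(1-\alpha_k)v^k_{i,s+1}+\alpha_kg_i^+ .$$
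>
> **Step 4.** Restore convexity by leveling:
> $$v^{k+1}_{i,t}=\min(v^k_{i,t},v^{k+1}_{i,s})\quad(t<s),\qquad v^{k+1}_{i,t}=\max(v^k_{i,t},v^{k+1}_{i,s+1})\quad(t>s+1).$$
> Increase $k$ and return to Step 2.

Step 4 may be replaced by a CAVE-type rule. That rule smooths $v^k_{i,t}$ with weight $\alpha_k$ toward $\min(v^k_{i,t},g_i^-)$ for $t<s$, and toward $\max(v^k_{i,t},g_i^+)$ for $t>s+1$. Under assumption (A.2) below, both rules have the following property, which is all we use.

**(R)** The array $v^{k+1}$ is admissible, and no slope changes by more than $2L\alpha_k$. Slopes with $t<s$ do not increase, and slopes with $t>s+1$ do not decrease.

Let $\mathcal H_k$ be the history up to the choice of $x^k$. The *margin* of this choice is

$$\Gamma_k=\min_{y\in X\setminus\{x^k\}}m_k(y)-m_k(x^k).$$

Put $e_0=0$ and $g_0^\pm=0$. An *exchange* is a vector $d=e_j-e_i$ with distinct $i,j\in\{0,\dots,n\}$. Let $\mathcal E(x)$ be the set of exchanges with $x+d\in X$. The sample and mean *reduced costs* of such an exchange are

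$$\rho_d(x,\omega)=C(x+d)-C(x)+g_j^+(x,\omega)-g_i^-(x,\omega),\qquad \mu_d(x)=\mathbb E\rho_d(x,\omega).$$

We call $d$ *attractive* at $x$ if $\mu_d(x)<0$. We call $x$ *stable* if it has no attractive exchange.

Whenever $x^l=x$, Step 3 shows that $R_l(d)=m_l(x+d)-m_l(x)$ satisfies

$$R_{l+1}(d)=(1-\alpha_l)R_l(d)+\alpha_l\rho_d(x,\omega^{l+1}). \tag{2}$$

### 2.2 Convergence analysis

A function $f$ on $\mathbb Z^n$ is *M♮-convex* [14] if it has the following property. Whenever $f(x),f(y)<\infty$ and $x_i>y_i$, there is an index $j$, with $j=0$ or $x_j<y_j$, such that

$$f(x)+f(y)\ge f(x-e_i+e_j)+f(y+e_i-e_j). \tag{3}$$

We use six assumptions.

**(A.1)** $C$ is M♮-convex.

**(A.2)** All sample slopes lie in $[-L,L]$, and $g_i^-(x,\omega)\le g_i^+(x,\omega)$.

**(A.3)** $\overline Q$ is supermodular on $B$: for $i\ne j$,
$$\overline Q(z+e_i+e_j)+\overline Q(z)\ge\overline Q(z+e_i)+\overline Q(z+e_j).$$

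**(A.4)** The stepsizes $\alpha_k\in(0,1]$ are deterministic and nonincreasing, with $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $\alpha_{k+1}/\alpha_k\to1$.

**(A.5)** No $\mu_d(x)$ is zero. If $d\ne d'$ are both attractive at $x$, then $\rho_d(x,\omega)/\mu_d(x)$ and $\rho_{d'}(x,\omega)/\mu_{d'}(x)$ are not almost surely equal.

**(A.6)** There is $\pi\in\mathbb R^n$ such that, for every $x\in X$,
$$\mathbb P\big(g^-(x,\omega)\le\pi\le g^+(x,\omega)\big)>0. \tag{4}$$
Moreover, $\Psi(x)=C(x)+\pi^Tx$ is one-to-one on $X$, and each $\rho_d(x,\omega)$ is almost surely nonzero.

Put $\gamma=\min_{x,d}|\mu_d(x)|$.

**Theorem 1.** *Assume (A.1)–(A.5). For every $\varepsilon>0$ there are $M$ and $k_0$ with the following property. Let $k\ge k_0$, and let $v^k$ be any admissible array with $\Gamma_k\ge M\alpha_k$. Then, with conditional probability at least $1-\varepsilon$, there are decisions $y^0=x^k,\dots,y^p$ and times $k=\tau_0<\dots<\tau_p$ such that:*

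1. *$y^{t+1}-y^t$ is an exchange and $\Phi(y^{t+1})\le\Phi(y^t)-\gamma$;*
2. *$x^l\in\{y^t,y^{t+1}\}$ for $\tau_t\le l\le\tau_{t+1}$;*
3. *$y^p$ is stable, and $x^l=y^p$ for all $l\ge\tau_p$.*

*In particular, suppose that $m_0$ has a unique minimizer and the stepsizes $\alpha_{k+h}$ are used. Then the probability of this behavior from iteration $0$ tends to one as $h\to\infty$.*

**Theorem 2.** *Assume (A.1)–(A.6). From any admissible initial slopes, $x^k$ is almost surely constant for all large $k$, and its final value is stable.*

We need two classical facts [18].

**Hájek–Rényi inequality.** If $S_l$ are the partial sums of independent centered variables $\chi_l$, and $c_l>0$ is nondecreasing, then
$$\mathbb P(|S_l|\ge c_l\text{ for some }l)\le\sum_l\operatorname{Var}(\chi_l)/c_l^2.$$
The case of constant $c_l$ is Kolmogorov's inequality.

**Consequence of the Berry–Esseen theorem.** If $V_t$ is a sum of $t$ bounded i.i.d. variables of positive variance, then $\sup_z\mathbb P(|z+V_t|\le w)=O((w+1)/\sqrt t)$.

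The proofs rest on four lemmas. The first gives the deterministic structure and the second studies recursion (2). The third follows the algorithm through one change of decision. The fourth shows that large margins occur infinitely often.

For admissible $v$, define

$$T_v(x,y)=C(y)-C(x)+\sum_i\big[v_{i,x_i+1}(y_i-x_i)^+-v_{i,x_i}(x_i-y_i)^+\big].$$

**Lemma 1.** *Assume (A.1) and (A.3).*

*(a) For distinct $x,y\in X$ there are $d_1,\dots,d_p\in\mathcal E(x)$ with sum $y-x$ such that, for every admissible $v$,*
$$m_v(y)-m_v(x)\ \ge\ T_v(x,y)\ \ge\ \sum_{t=1}^p\big[m_v(x+d_t)-m_v(x)\big]. \tag{5}$$

*(b) For $d\in\mathcal E(x)$,*
$$-\mu_{-d}(x+d)\ \le\ \Phi(x+d)-\Phi(x)\ \le\ \mu_d(x). \tag{6}$$

**Proof.** (a) If some $x_i>y_i$, apply (3) to $C$. Otherwise apply it with $x$ and $y$ interchanged. In either case we obtain an exchange $d$, whose nonzero entries have the signs of the corresponding entries of $y-x$, such that
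$$C(y)-C(x)\ge[C(x+d)-C(x)]+[C(y-d)-C(x)].$$
Induction on $\|y-x\|_1$ gives exchanges with $C(y)-C(x)\ge\sum_t[C(x+d_t)-C(x)]$. Among them, $e_i$ occurs $(y_i-x_i)^+$ times and $-e_i$ occurs $(x_i-y_i)^+$ times. This proves the second inequality of (5). The first holds because the slopes are ordered.

(b) Let $d=e_j-e_i$. By (A.3),
$$\overline Q(x+d)-\overline Q(x-e_i)\le\overline Q(x+e_j)-\overline Q(x),$$
with equality if $i=0$ or $j=0$. This is the right inequality of (6). Applying it to $-d$ at $x+d$ gives the left one. □

By (5), if $m_v(x+d)-m_v(x)\ge r>0$ for all $d\in\mathcal E(x)$, then $x$ is the unique minimizer of $m_v$, with margin at least $r$.

We next consider recursions

$$Y_{l+1}=(1-\alpha_l)Y_l+\alpha_l\eta_{l+1},\qquad Z_{l+1}=(1-\alpha_l)Z_l+\alpha_l\zeta_{l+1}, \tag{7}$$

with $|\eta_l|,|\zeta_l|\le b$. Fix $J$ and $A$. If $s$ is large enough and $|Y_s|\le A\alpha_s$, then

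$$\Big|\frac{Y_{s+t}-Y_s}{\alpha_s}-\sum_{u=1}^t\eta_{s+u}\Big|\le1\qquad(0\le t\le J). \tag{8}$$

Indeed, the left side is at most $J\alpha_s(A+Jb)+Jb(1-\alpha_{s+J}/\alpha_s)$, which tends to zero by (A.4). This estimate is deterministic.

**Lemma 2.** *Assume (A.4). Let the pairs $(\eta_l,\zeta_l)$ be i.i.d., and start (7) at time $k$ from nonrandom values. Then $Y_l\to\mathbb E\eta$ almost surely. Moreover, given $A,\varepsilon>0$, there are $M$ and $k_0$ such that the following hold whenever $k\ge k_0$ and $Y_k\ge M\alpha_k$, whatever the value of $Z_k$.*

*(a) If $\mathbb E\eta>0$, then with probability at least $1-\varepsilon$ we have $Y_l\ge A\alpha_l$ for all $l\ge k$.*

*(b) Suppose $\mathbb E\eta=-1$, $\mathbb E\zeta=0$ and $\operatorname{Var}\zeta>0$. Call $l\ge k$ bad if $Y_k,\dots,Y_l>0$, $Y_l\le A\alpha_l$ and $|Z_l|\le A\alpha_l$. Then a bad index exists with probability at most $\varepsilon$.*

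**Proof.** Put $\mu=\mathbb E\eta$, $y_l=\mathbb EY_l$ and $S_l=\sum_{t=k}^{l-1}\alpha_t(\eta_{t+1}-\mu)$. The sequence $W_l=S_l-(Y_l-y_l)$ satisfies $W_k=0$ and $W_{l+1}=(1-\alpha_l)W_l+\alpha_lS_l$. Hence

$$|Y_l-y_l|\le2\max_{k\le t\le l}|S_t|. \tag{9}$$

Since $\sum\alpha_l^2<\infty$, the sequence $S_l$ converges almost surely. Since $\sum\alpha_l=\infty$, the sequence $W_l$ has the same limit, and $y_l\to\mu$. Thus $Y_l\to\mu$.

(a) Take $M\ge2A$, and take $k$ so large that $M\alpha_k\le\mu$. By monotonicity in the initial value, we may assume $Y_k=M\alpha_k$. Then $y_{l+1}-y_l=\alpha_l(\mu-y_l)\ge0$. The Hájek–Rényi inequality gives
$$\mathbb P(|S_l|\ge y_l/4\text{ for some }l)\le16b^2\sum_{l\ge k}\frac{\alpha_l^2}{y_{l+1}^2}.$$
If $y_l\le\mu/2$, then $\alpha_l\le2(y_{l+1}-y_l)/\mu$, so the $l$th term of the sum is at most $(2\alpha_k/\mu)(1/y_l-1/y_{l+1})$. The sum is therefore at most
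$$\frac{2}{\mu M}+\frac4{\mu^2}\sum_{l\ge k}\alpha_l^2,$$
which is small for large $M$ and $k$. Outside the exceptional event, (9) gives $Y_l\ge y_l/2\ge A\alpha_l$ for all $l$.

(b) Take a large integer $r$, and put $H=r^{10}$ and $M=H+1$. We choose $k_0$ after $r$. Let $\sigma$ be the first $l\ge k$ with $Y_l\le H\alpha_l$. It is almost surely finite, it exceeds $k$, and no earlier index is bad. If $H\alpha_k\le1$, one step of (7) shows that
$$H-b-1\le Y_\sigma/\alpha_\sigma\le H.$$

Condition on the history up to $\sigma$, and write
$$z=Z_\sigma/\alpha_\sigma,\qquad U_t=\sum_{u=1}^t(\eta_{\sigma+u}+1),\qquad V_t=\sum_{u=1}^t\zeta_{\sigma+u},\qquad t_\pm=H\pm r^6.$$
Consider the three events

$$\max_{t\le2H}|U_t|\le r^6/2,\qquad \max_{t_-\le t\le t_+}|V_t-V_{t_-}|\le r^4,\qquad |z+V_{t_-}|>2r^4. \tag{10}$$

The first two fail with probability $O(r^{-2})$ by Kolmogorov's inequality. The third fails with probability $O(r^{-1})$, uniformly in $z$, by Berry–Esseen. Choose $r$ so that all three hold with probability at least $1-\varepsilon$, and so that $r^4>2(A+b+2)$.

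Suppose that (10) holds. Estimate (8) with $J=2H$ gives $Y_{\sigma+t}>A\alpha_\sigma$ for $t<t_-$, and $Y_{\sigma+t_+}<0$. So a bad index must have the form $\sigma+t$ with $t_-\le t\le t_+$.

If $|z|\le2A+4bH$, then (8) applies to $Z$. For these $t$ it gives $|Z_{\sigma+t}|/\alpha_\sigma>r^4-1>A$.

If $|z|>2A+4bH$, take $k_0$ so large that $(1-\alpha_{k_0})^{2H}\ge1/2$. Then (7) gives $|Z_{\sigma+t}|/\alpha_\sigma\ge|z|/2-2bH>A$.

Since the stepsizes are nonincreasing, no index is bad in either case. □

**Lemma 3.** *Assume (A.1)–(A.5). Given $M',\varepsilon>0$, there are $M$ and $k_0$ with the following property. If $k\ge k_0$, $x^k=x$ and $\Gamma_k\ge M\alpha_k$, then with probability at least $1-\varepsilon$ given $\mathcal H_k$:*

*(a) if $x$ is stable, then $x^l=x$ for all $l\ge k$;*

*(b) otherwise, there are an attractive $d\in\mathcal E(x)$ and $l>k$ such that $x^k,\dots,x^l\in\{x,x+d\}$, $x^l=x+d$ and $\Gamma_l\ge M'\alpha_l$.*

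**Proof.** Let $b$ bound all $|\rho_d|$, and put $\Lambda=2LnN$. By (R), a difference $m_l(y)-m_l(y')$ changes by at most $\Lambda\alpha_l$ in one iteration. Choose an integer $J$, and then $K$, with
$$\frac{4b^2}{\gamma^2J}\le\frac\varepsilon3,\qquad \frac{\gamma J}2\ge M'+2b+1,\qquad K=\Lambda J+M'+2b.$$
We take $M\ge K$ and $k_0$ large enough for the finitely many applications of Lemma 2 and (8) below. We also require $\alpha_{k_0}\le1/2$.

*Step 1: only one exchange approaches a tie.* For $d\in\mathcal E(x)$, start from $R_k(d)=m_k(x+d)-m_k(x)\ge M\alpha_k$. Define $R_l(d)$ for all $l\ge k$ by (2), keeping $x$ fixed. By (5) and induction, as long as all these numbers have stayed positive, we have $x^l=x$ and $R_l(d)=m_l(x+d)-m_l(x)$.

By Lemma 2(a), with probability at least $1-\varepsilon/3$ every nonattractive $d$ satisfies $R_l(d)\ge K\alpha_l$ for all $l\ge k$. This proves (a).

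Suppose that $x$ is not stable. Let $\tau$ be the first time at which some attractive exchange has $R_\tau(d)\le2b\alpha_\tau$, and let $d$ now denote such an exchange. Then $k<\tau<\infty$ almost surely. Every attractive $d'$ satisfies
$$R_\tau(d')>(1-\alpha_{\tau-1})2b\alpha_{\tau-1}-b\alpha_{\tau-1}\ge0,$$
so its reduced cost is positive throughout $[k,\tau]$.

Apply Lemma 2(b) to every ordered pair $(d',d'')$ of distinct attractive exchanges, with
$$Y=\frac{R(d')}{|\mu_{d'}(x)|},\qquad Z=Y-\frac{R(d'')}{|\mu_{d''}(x)|},\qquad A=K/\gamma.$$
The input of $Z$ has mean zero, and it has positive variance by (A.5). If both $R_\tau(d')$ and $R_\tau(d'')$ were at most $K\alpha_\tau$, then $\tau$ would be bad for this pair. We make the total probability of this at most $\varepsilon/3$.

Hence the following $\mathcal H_\tau$-measurable event has probability at least $1-2\varepsilon/3$:

$$x^k=\dots=x^\tau=x,\qquad0<R_\tau(d)\le2b\alpha_\tau,\qquad R_\tau(d')\ge K\alpha_\tau\ \text{ for all }d'\ne d. \tag{11}$$

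*Step 2: all other decisions are far from a tie.* We claim that on (11),

$$m_\tau(y)-m_\tau(x)\ge K\alpha_\tau\qquad\text{for all }y\in X\setminus\{x,x+d\}. \tag{12}$$

If the decomposition of $y-x$ in Lemma 1(a) contains an exchange other than $d$, this follows from (5).

Otherwise $y=x+pd$ with $p\ge2$. Write $d=e_j-e_i$. Up to a constant, $m_l(y)-m_l(x+d)$ equals
$$\sum_{t=x_j+2}^{x_j+p}v^l_{j,t}-\sum_{t=x_i-p+1}^{x_i-1}v^l_{i,t},$$
where a sum for location $0$ is omitted. By (R), this is nondecreasing on $[k,\tau]$. By (5), $m_k(y)-m_k(x+d)\ge(p-1)R_k(d)\ge K\alpha_k$. Since $m_\tau(x+d)>m_\tau(x)$, we obtain (12).

*Step 3: the tie is crossed.* By (12), for $\tau\le l\le\tau+J$ and $y\notin\{x,x+d\}$,

$$m_l(y)-m_l(x)\ge(K-\Lambda J)\alpha_\tau\ge M'\alpha_\tau. \tag{13}$$

So only $x$ and $x+d$ can be chosen in this period. The difference $G_l=m_l(x+d)-m_l(x)$ satisfies $G_{l+1}=(1-\alpha_l)G_l+\alpha_l\eta_{l+1}$, where
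$$\eta_{l+1}=\begin{cases}\rho_d(x,\omega^{l+1})&\text{if }x^l=x,\\-\rho_{-d}(x+d,\omega^{l+1})&\text{if }x^l=x+d.\end{cases}$$
By (6), $\mathbb E(\eta_{l+1}\mid\mathcal H_l)\le-\gamma$ in both cases.

Chebyshev's inequality for the martingale part shows that $\sum_{t=1}^J\eta_{\tau+t}\le-\gamma J/2$, except with conditional probability at most $4b^2/(\gamma^2J)\le\varepsilon/3$. Then (8) gives
$$G_{\tau+J}/\alpha_\tau\le2b+1-\gamma J/2\le-M'.$$
Together with (13), this proves (b) with $l=\tau+J$. □

**Lemma 4.** *Assume (A.1)–(A.4) and (A.6). For every $M>0$, almost surely $\Gamma_k\ge M\alpha_k$ for infinitely many $k$.*

**Proof.** By (A.6), there are $\delta,p_0>0$ and sets of scenarios $\Omega_x$, each of probability at least $p_0$, with two properties. First, $g^-(x,\cdot)\le\pi\le g^+(x,\cdot)$ on $\Omega_x$. Second, each $\rho_d(x,\cdot)$ is either at least $\delta$ throughout $\Omega_x$ or at most $-\delta$ throughout $\Omega_x$.

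Suppose that $x^l=x$, $\omega^{l+1}\in\Omega_x$ and $x^{l+1}=y\ne x$. Since $x$ minimizes $m_l$ and $y$ minimizes $m_{l+1}$, inequality (5) gives $T_{v^l}(x,y)\ge0\ge T_{v^{l+1}}(x,y)$. Step 3 of the algorithm gives
$$T_{v^{l+1}}(x,y)\ge(1-\alpha_l)T_{v^l}(x,y)+\alpha_l[\Psi(y)-\Psi(x)].$$
Hence $\Psi(y)\le\Psi(x)$. The inequality is strict because $\Psi$ is one-to-one.

Fix an integer $J\ge2M/\delta$, and divide time into blocks of $J'=(2J+1)|X|$ iterations. Call a block *good* if $\omega^{l+1}\in\Omega_{x^l}$ throughout it. Given the past, each block is good with probability at least $p_0^{J'}$. So almost surely infinitely many blocks are good.

Within a good block the decision changes at most $|X|-1$ times. The block therefore contains a run $x^s=\dots=x^{s+2J}=x$, during which all $R_l(d)$ are nonnegative. If the block is late enough, the product of the factors $1-\alpha_l$ over either half of the run is at most $1-J\alpha_{s+J}/2$.

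If $\rho_d\ge\delta$ on $\Omega_x$, then (2) over the first half gives $R_{s+J}(d)\ge\delta J\alpha_{s+J}/2$. If $\rho_d\le-\delta$ on $\Omega_x$, then (2) over the second half gives
$$0\le R_{s+2J}(d)\le R_{s+J}(d)-\delta J\alpha_{s+J}/2.$$
Thus $R_{s+J}(d)\ge M\alpha_{s+J}$ for every $d\in\mathcal E(x)$, and (5) gives $\Gamma_{s+J}\ge M\alpha_{s+J}$. □

**Proof of Theorem 1.** Put $M_{|X|}=1$. For $t=|X|-1,\dots,0$, obtain $M_t$ from Lemma 3 with target $M'=M_{t+1}$ and error $\varepsilon/|X|$. Take $M=M_0$, and let $k_0$ be the largest of the starting indices.

Apply Lemma 3 repeatedly, each time restarting at the first index at which its conclusion (b) is met. These indices are stopping times, and the lemma is uniform over histories. By (6), each move lowers $\Phi$ by at least $\gamma$. So there are at most $|X|-1$ moves, followed by one application of conclusion (a). The total failure probability is at most $\varepsilon$.

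For the last assertion, regard the run as starting at iteration $h$. Its initial margin is fixed and positive, while $M\alpha_h\to0$. □

**Proof of Theorem 2.** Given $\varepsilon$, take $M$ and $k_0$ from Theorem 1. By Lemma 4, the first $k\ge k_0$ with $\Gamma_k\ge M\alpha_k$ is almost surely finite. Applying Theorem 1 at that time shows that the decisions settle at a stable point with probability at least $1-\varepsilon$. Since $\varepsilon$ is arbitrary, the probability is one. □

## 3. Application to two-stage stochastic programs with network recourse

Consider a directed graph whose nodes include terminals $1,\dots,n$ and a root $0$. Arcs have real costs and integer or infinite capacities. Each node other than the root has a given integer supply, and the root absorbs any imbalance.

Let $f(x)$ be the minimum cost of a flow when the supply at terminal $i$ is increased by $x_i$. Provided that $f$ never equals $-\infty$, we call it a *network function*. Reversing all arcs and the signs of all supplies shows that $f(-x)$ is also a network function.

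Problem (1) is a *network problem* if the following hold.

- $C(x)=f_1(-x)+c^Tx$ for a network function $f_1$ and a cost vector $c\in\mathbb R^n$.
- Each $Q(\cdot,\omega)$ is a network function with slopes in $[-L,L]$ on $B$.

Second-stage supplies, capacities and costs may all be random. Step 2 of the algorithm is then a minimum cost flow problem.

The next lemma is known [14]. We include its short proof.

**Lemma 5.** *Network functions are M♮-convex. Consequently, network problems satisfy (A.1)–(A.3).*

**Proof.** Let $\varphi$ and $\psi$ be integer optimal flows for $x$ and $y$, and let $x_i>y_i$. Decompose $\varphi-\psi$ into unit paths and cycles that agree with it in sign on every arc. Some path leads from $i$ to the root or to a terminal $j$ with $x_j<y_j$. Subtract this path from $\varphi$ and add it to $\psi$. On each arc, both new flows lie between the old ones, and the total cost is unchanged. This proves (3).

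Linear terms do not affect (3), so (A.1) holds. Applying (3) to $z+e_i+e_j$ and $z$ gives
$$f(z+e_i+e_j)+f(z)\ge f(z+e_i)+f(z+e_j).$$
The case $i=j$ gives (A.2). The case $i\ne j$ gives (A.3) after taking expectations. □

An average of M♮-convex functions need not be M♮-convex. Our analysis applies because it needs only supermodularity of $\overline Q$, which is preserved by averaging.

**Theorem 3.** *Consider a network problem with stepsizes satisfying (A.4). For every $c$ outside a countable union of hyperplanes, the following hold.*

*(a) Suppose that at each $x\in X$ at most one $\rho_d(x,\cdot)$ is almost surely constant. Then the conclusion of Theorem 1 holds. Suppose also that, for some $\pi$, with positive probability $Q(\cdot,\omega)$ is affine on $B$ with gradient $\pi$. Then the conclusion of Theorem 2 holds.*

*(b) Let $Q(x,\omega)=f(x-D)$, where $f$ is the everywhere finite function of a fixed uncapacitated network whose given supplies are zero. Assume $f(e_i)+f(-e_i)>0$ for all $i$. Let $D$ be an integrable integer demand vector with $\mathbb P(D=y)>0$ for every $y\in B$. Then the conclusions of Theorems 1 and 2 hold.*

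*(c) Let the distribution be arbitrary, and let $L$ and the second-stage arc costs be integers. Fix $\theta\in(0,1]$. At each iteration, independently with probability $\theta$, add the same uniformly random vector from $\{-L,\dots,L\}^n$ to $g^-$ and $g^+$. Then the conclusions of Theorems 1 and 2 hold, with the original objective and the original stable decisions.*

Part (b) is the classical fixed-recourse model with a random right-hand side. It covers, for example, independent Poisson or geometric demands. The quantity $f(e_i)+f(-e_i)$ is the cost of a unit surplus plus the cost of a unit shortage at location $i$. Parts (a) and (b) make no change to the algorithm.

**Proof.** (a) The vector $c$ enters $\rho_d$ and $\mu_d$ only through the term $c^Td$. So the equation $\mu_d(x)=0$ defines a hyperplane, and the standard deviation $s_d$ of $\rho_d(x,\cdot)$ does not depend on $c$.

If two attractive exchanges violate the second part of (A.5), then
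$$s_d\,\mu_{d'}(x)=s_{d'}\,\mu_d(x).$$
This is an affine equation in $c$ with coefficient vector $s_dd'-s_{d'}d$. That vector is nonzero, because $s_d$ and $s_{d'}$ are not both zero and distinct exchanges are not positive multiples of each other. Thus (A.5) holds outside finitely many hyperplanes.

The affine scenarios give (4). The function $\Psi$ is one-to-one outside finitely many hyperplanes. A real random variable has at most countably many atoms, so the last condition of (A.6) excludes only countably many more hyperplanes.

(b) Since there are no capacities, $f$ is subadditive and $f(0)=0$. Its slopes in coordinate $i$ therefore lie between $-f(-e_i)$ and $f(e_i)$. For $x\ge0$, an optimal flow sends each unit to the root along a shortest path, so $f(x)=\sum_ix_if(e_i)$. Hence $D=0$ is an affine scenario.

It remains to show that every $\rho_d$ is nonconstant. Let $d=e_j-e_i\in\mathcal E(x)$. If $i\ne0$, then $g_j^+-g_i^-$ equals $f(e_j)-f(e_i)$ when $D=0$, and $f(e_j)+f(-e_i)$ when $D=x$. If $i=0$, it equals $f(e_j)$ when $D=0$, and $-f(-e_j)$ when $D=x+e_j$. In each case the two values differ, so (a) applies.

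(c) Let $\xi$ be the added vector, with $\xi=0$ when nothing is added. The procedure is slope learning for $Q(x,\omega)+\xi^Tx$, with slope bound $2L$. Since $\mathbb E\xi=0$, neither $\Phi$ nor any $\mu_d$ changes.

Every reduced cost is now nonconstant, because $\xi^Td$ is nonconstant and independent of $\omega$. The original slopes are integers in $[-L,L]$. So for every $x$ and $\omega$, with positive probability $g^-(x,\omega)+\xi\le0\le g^+(x,\omega)+\xi$. This is (4) with $\pi=0$. The remaining conditions follow as in (a). □

## 4. Performance analysis

### 4.1 Quality of the limit

By (6), every optimal solution of (1) is stable. The converse can fail, because left and right slopes differ. Error estimates at a limit point of a separable method go back to [10]. We give an elementary estimate in terms of the dispersion of demand.

Network functions are also defined at real arguments. Let $y^*$ minimize $\Phi$ over $\operatorname{conv}X$.

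**Theorem 4.** *Consider a network problem with $Q(x,\omega)=f_\chi(x-D)$. Here $f_\chi$ is a random network function, finite on $\mathbb R^n$ and $L$-Lipschitz in each coordinate. The vector $D$ is integer, and*
$$\mathbb P\big(D_i=t\mid\chi,\ (D_j)_{j\ne i}\big)\le\beta\qquad\text{for all }i,t.$$
*Then every stable $x$ satisfies*
$$\Phi(x)-\Phi(y^*)\le2L\beta\,\|x-y^*\|_1.$$
*If no feasible decision uses more than $W$ units in total, the error is at most $4L\beta W$.*

**Proof.** Put $\bar g_i^\pm=\mathbb Eg_i^\pm(x,\omega)$. These are now defined on the boundary of $B$ as well. Take $v_{i,s}=\bar g_i^-$ for $s\le x_i$, and $v_{i,s}=\bar g_i^+$ for $s>x_i$.

Stability and (5) give $T_v(x,y)\ge0$ for all $y\in X$. Minimizing $T_v(x,\cdot)$ over real $y$ is a convex piecewise linear flow problem with integer supplies, capacities and breakpoints. It has an integer solution, so $T_v(x,y^*)\ge0$ as well.

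Any subgradient $w$ of the convex function $\overline Q$ at $x$ satisfies $\bar g^-\le w\le\bar g^+$. Therefore
$$\Phi(y^*)-\Phi(x)\ge C(y^*)-C(x)+w^T(y^*-x)\ge T_v(x,y^*)-\sum_i(\bar g_i^+-\bar g_i^-)|y_i^*-x_i|.$$

Fix $\chi$ and all $D_j$ with $j\ne i$. As $D_i$ runs over the integers, the numbers $g_i^+-g_i^-$ are nonnegative and telescope to at most $2L$. Each has conditional probability at most $\beta$. Hence $\bar g_i^+-\bar g_i^-\le2L\beta$. Finally, $\|x-y^*\|_1\le2W$. □

For example, take independent geometric demands of mean $\lambda$ and a fleet of at most $\kappa n\lambda$ units. Then $\beta\le1/\lambda$, and the error is at most $4\kappa Ln$, however large the volume $\lambda$ becomes.

The bound $4L\beta W$ is sharp within a factor of two. Take
$$X=\{x\in\mathbb Z_+^2:x_1+x_2=W\},\qquad C(x)=c_1x_1,\qquad f(z)=L|z_1+z_2|.$$
Let $D_1$ and $W-D_2$ be independent and uniform on $\{1,\dots,\lambda\}$, so that $\beta=1/\lambda$. The mean reduced costs are $2L\beta\pm c_1$. For $0<c_1<2L\beta$ every decision is stable, and $(W,0)$ has error $c_1W$.

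### 4.2 Necessity of the structural assumptions

We say that the algorithm *oscillates* if, from all admissible initial slopes, $x^k$ almost surely changes infinitely often.

**Theorem 5.** *Assume (A.4).*

*(a) If $Q$ satisfies (A.2) but not (A.3), then the algorithm oscillates for some first-stage network and a nonempty open set of cost vectors.*

*(b) If $N=1$ and $C$ is not M♮-convex, then the algorithm oscillates for some network recourse and first-stage cost $C(x)+c^Tx$, for all $c$ in a nonempty open set.*

**Proof.** (a) Choose $z$ and $i\ne j$ with
$$\Delta=\overline Q(z+e_i+e_j)+\overline Q(z)-\overline Q(z+e_i)-\overline Q(z+e_j)<0.$$
Let the first stage provide $z$ and send one further unit to $i$ or to $j$. Put $x=z+e_i$ and $d=e_j-e_i$, so that $X=\{x,x+d\}$. Direct substitution gives
$$\mu_d(x)+\mu_{-d}(x+d)=2\Delta<0.$$
Both terms are therefore negative for $c_j-c_i$ in a nonempty open interval. If the decision were eventually constant, then by (2) and Lemma 2 its reduced cost would almost surely have a negative limit. This contradicts Step 2 of the algorithm.

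(b) We use the following known characterization. A function $C$ with domain in $\{0,1\}^n$ is M♮-convex if, whenever some $C(x)+c^Tx$ has exactly two minimizers, they differ by an exchange. This combines [14, Theorem 6.30] with the description of generalized polymatroids by their edge directions [19, Section 17].

Hence some $c^0$ gives exactly two minimizers $x$ and $y$ that do not differ by an exchange. After interchanging them if necessary, there are $i\ne j$ with $x_i=x_j=0$ and $y_i=y_j=1$.

Take $Q(z)=\epsilon(z_i+z_j-1)^+$. This is a network function: terminals $i$ and $j$ share a free outlet of capacity one and an uncapacitated outlet of cost $\epsilon$, while the other terminals have free outlets.

Since $N=1$, every slope is smoothed at every iteration. If the decision settles at $z$, the slopes converge to a vector $g(z)\in[0,\epsilon]^n$, and $z$ minimizes $C(u)+(c+g(z))^Tu$ over $u$. For small $\epsilon$ and $c$ near $c^0$, this forces $z\in\{x,y\}$. But $g(x)=0$ and $g(y)=\epsilon(e_i+e_j)$. So neither point qualifies when
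$$-2\epsilon<C(y)-C(x)+c^T(y-x)<0,$$
and this holds on a nonempty open set of $c$ near $c^0$. □

Both arguments depend only on mean slopes, so the perturbation in Theorem 3(c) does not remove these oscillations.

## 5. Conclusion

A first-stage network reduces the optimality of a decision in the approximate problem to single exchanges. A recourse network makes the separable estimate of each exchange an upper bound on its true cost. Nondegenerate sampling noise keeps different exchanges from being triggered together. Under the conditions of Theorem 3, these facts give almost sure finite convergence, and Theorem 4 shows that the limit is accurate when demand is dispersed.

Several questions remain open. We give no useful bound on the settling time, and the probability used in Lemma 4 can be exponentially small, although Theorem 1 does not depend on it. We do not know whether Theorem 2 holds without (A.6). Our analysis also does not cover the Euclidean projection used in [10], slopes taken from a single dual solution, or problems with more than two stages.
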